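\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{parskip}
\usepackage{thmtools,thm-restate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\err}{\operatorname{err}_P}
\newcommand{\maj}{\operatorname{Maj}}
\newcommand{\vc}{\operatorname{VC}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vote}{\maj(\widehat f_{S_1},\widehat f_{S_2},\widehat f_{S_3})}

\title{The Worst-Case Error of Majority-of-Three, to Second Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Majority-of-Three trains three empirical risk minimizers on independent samples of size $n$ and lets them vote. Aden-Ali, H{\o}gsgaard, Larsen and Zhivotovskiy conjectured that it is an optimal realizable PAC learner, and Rawal and Zhivotovskiy recently proved this, up to a large universal constant. We determine the first two terms of its worst-case error, with their constants. For VC dimension $d$ and $L=\ln(1/\delta)$, we show that with probability $1-\delta$, the error multiplied by $n$ is at most
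\[
L+\tfrac32\,d\ln(1+L/d)+O\bigl(d\ln\ln(16+L/d)\bigr).
\]
This holds for all $n$, $d$ and $\delta$, and a lower bound shows that neither the coefficient $1$ nor the coefficient $3/2$ can be reduced. We also prove the explicit bound $17d+\frac54L$, in which $d$ may be replaced by a constant multiple of the expected VC dimension of the class on the sample.
\end{abstract}

\section{Introduction}

Realizable PAC learning \cite{valiant,vc} concerns a known class $\cF\subseteq\{0,1\}^{\cX}$ of VC dimension $d$, an unknown target $f^\star\in\cF$ and an unknown distribution $P$ on $\cX$. The learner sees a sample $S\sim P^n$ labelled by $f^\star$, and seeks a function $f$ for which $\err(f)=\Pr_{X\sim P}[f(X)\ne f^\star(X)]$ is small. An \emph{empirical risk minimizer} (ERM) returns a member $\widehat f_S$ of $\cF$ that fits all the labels. With probability $1-\delta$ its error is $O((d\log(n/d)+\log(1/\delta))/n)$ \cite{behw}, and for some ERMs the factor $\log(n/d)$ is needed \cite{hlw,ao}. The lower bound that applies to all learners is only $\Omega((d+\log(1/\delta))/n)$ \cite{ehkv}.

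Voting closes this gap. Simon \cite{simon} reduced the logarithm to an iterated logarithm by a vote of a few ERMs, and Hanneke \cite{hanneke} removed it by a vote of polynomially many. Bagging \cite{larsen} and a vote of one-inclusion graph predictors \cite{acsz} were later shown to have the optimal order as well.

Aden-Ali, H{\o}gsgaard, Larsen and Zhivotovskiy \cite{ahlz} asked whether three ERMs are enough. They studied \emph{Majority-of-Three}, the pointwise majority $\vote$ for independent $S_1,S_2,S_3\sim P^n$. They bounded its expected error by $O(d/n)$ and proved that, with probability $1-\delta$,
\begin{equation}\label{eq:ahlz}
\err\bigl(\vote\bigr)=O\left(\frac dn\log\log\min\left\{\frac nd,\frac1\delta\right\}+\frac1n\log\frac1\delta\right).
\end{equation}
They conjectured that the double logarithm can be dropped. Rawal and Zhivotovskiy \cite{rz} proved the conjecture. In our normalization their bound, the best we know of for this algorithm, is
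\begin{equation}\label{eq:rz}
\err\bigl(\vote\bigr)\le 10^7\cdot\frac{d+\ln(1/\delta)}{3n}.
\end{equation}

\subsection{How large can the error be?}

As a function of $n$, $d$ and $\delta$, the order of \eqref{eq:rz} cannot be improved. It remains to find out how large the error actually is. Our main result gives its first two terms. Throughout the paper,
\[
L=\ln(1/\delta).
\]

\begin{restatable}{theorem}{mainthm}\label{thm:main}
There is a universal constant $C$ with the following property. Let $\cF$ have VC dimension at most $d$, where $d\ge1$ is an integer. For every distribution $P$, target $f^\star\in\cF$, ERM algorithm $\widehat f$, $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
n\cdot\err\bigl(\vote\bigr)\le L+\frac32\,d\ln\left(1+\frac Ld\right)+Cd\ln\ln\left(16+\frac Ld\right).
\]
\end{restatable}

The right side is always $O(d+L)$, so the theorem contains the conjecture of \cite{ahlz}. Our second result shows that both displayed coefficients are the right ones.

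\begin{restatable}{theorem}{lowerthm}\label{thm:lower}
Let $d\ge2$ be an integer and $\delta\in(0,1)$. For all sufficiently large $n$ there are a class $\cF$ of VC dimension at most $d$, a distribution $P$, a target $f^\star\in\cF$ and an ERM algorithm $\widehat f$ such that, with probability greater than $\delta/36$,
\[
n\cdot\err\bigl(\vote\bigr)\ge L+3\left(\left\lfloor\frac d2\right\rfloor-1\right)\ln\left(1+\frac L{2d}\right).
\]
\end{restatable}

To compare the two, let $\mathcal W(d,\delta)$ be the smallest bound on $n$ times the error that holds with probability $1-\delta$ for every $n$, every class of VC dimension at most $d$, and every $P$, $f^\star$ and $\widehat f$. For $\delta\le1/100$, Theorem~\ref{thm:lower} applied to $36\delta$ gives $\mathcal W(d,\delta)\ge L+\frac32(d-3)\ln(1+L/d)-O(d)$. Hence
\[
\mathcal W(d,\delta)=L+\left(\frac32+o(1)\right)d\ln\frac Ld
\]
whenever $d$ and $L/d$ tend to infinity, at any relative speed. The lower bound explains the number $\frac32d$. Each of the three voters can avoid about $d$ sample points in the regions where it errs, and avoiding a point pays off only when a second voter does the same in that region.

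We do not determine the next term. The bounds on $\mathcal W$ differ by $O(\ln(1+L/d)+d\ln\ln(16+L/d))$, and we leave open whether the last term of Theorem~\ref{thm:main} can be replaced by $O(d)$.

\subsection{Explicit constants and a smaller dimension}

The first step towards Theorem~\ref{thm:main} is a bound with small explicit constants. It also adapts to the distribution. Let
\[
v_n=\E_{S\sim P^n}\bigl[\vc(\cF|_S)\bigr]
\]
be the expected size of the largest subset of the sample that $\cF$ shatters.

\begin{restatable}{theorem}{explicitthm}\label{thm:explicit}
Let $\cF$, $P$, $f^\star\in\cF$ and the ERM algorithm $\widehat f$ be arbitrary. Let $d=\max\{1,\min\{\vc(\cF),5v_n\}\}$. For all $\eta\in(0,1/3)$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
n\cdot\err\bigl(\vote\bigr)\le\frac{\ln(3/\delta)+\frac92d\ln(1/\eta)}{1-3\eta}.
\]
For $\eta=1/15$ the right side is at most $17d+\frac54L$.
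\end{restatable}

The constant $10^7$ in \eqref{eq:rz} thus becomes $51$ on the dimension and $3.75$ on $\ln(1/\delta)$. For a particular distribution the gain can be unbounded, and $\cF$ may have infinite VC dimension. For example, halfspaces in any dimension have $v_n\le r+2$ if all but $1/n$ of the mass of $P$ lies in an $r$-dimensional subspace. The proofs of both upper bounds also allow the three voters to use different ERM algorithms.

Several of our steps develop earlier ideas. Grouping points by the probability that an ERM errs on them is the method of \cite{ahlz}. Rawal and Zhivotovskiy \cite{rz} expressed the moments of the overlap of two error sets through joint inclusion probabilities, and bounded these by adding one test point at a time. Lemma~\ref{lem:generating} sharpens their recursion. Lemma~\ref{lem:exchange} is a Poisson form of the ghost sample argument \cite{vc}; a related count of error patterns on omitted points appears in \cite{hs}. The analyses in \cite{ahlz,rz} finish by adding three pairwise overlaps, which triples every term. We treat the three voters jointly, and the main new step is the entropy bound in Lemma~\ref{lem:split}.

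\subsection{Notation}

We assume that all sets and functions considered are measurable. Constants hidden by $O(\cdot)$ are universal. We attach to each point an independent uniform coordinate in $[0,1]$, which the class and the ERM ignore. This changes no quantity above. It makes sampled points distinct almost surely, and it orders them.

Let $\mu=nP$, and let $\cC=\{\{x:f(x)\ne f^\star(x)\}:f\in\cF\}$, a family that shatters the same sets as $\cF$. The error set of $\widehat f_{S_i}$ is $E_i\in\cC$, and it contains no point of $S_i$. The error set $M$ of the vote is the disjoint union of
\[
M_{12}=E_1\cap E_2,\qquad M_{13}=(E_1\cap E_3)\setminus E_2,\qquad M_{23}=(E_2\cap E_3)\setminus E_1 .
\]
Our theorems are statements about $\mu(M)$.

A \emph{trace} on a finite set $T$ is a member of $\cC|_T=\{A\cap T:A\in\cC\}$. The number $\tau(T)$ of traces is nondecreasing in $T$. If $\cC|_T$ has VC dimension at most $d$, the Sauer--Shelah lemma gives
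\begin{equation}\label{eq:sauer}
\tau(T)\le\sum_{j\le d}\binom{|T|}j\le\eta^{-d}(1+\eta)^{|T|}\qquad(0<\eta\le1).
\end{equation}

We integrate over finite subsets of $\cX$ by the rule
\[
\int g(T)\dd T=\sum_{q\ge0}\frac1{q!}\int g(\{x_1,\dots,x_q\})\dd\mu^q .
\]
For $\lambda>0$, $R\subseteq\cX$ and $g\ge0$, expanding the sums shows that
\begin{align}
\int_{T\subseteq R}\lambda^{|T|}\dd T&=e^{\lambda\mu(R)},\label{eq:exp}\\
\iint g(V,W)\dd V\dd W&=\int\sum_{V\subseteq T}g(V,T\setminus V)\dd T.\label{eq:split}
\end{align}
A Poisson process $T$ on $R$ with intensity $\lambda\mu$ has density $e^{-\lambda\mu(R)}\lambda^{|T|}\one\{T\subseteq R\}$. By \eqref{eq:exp} and \eqref{eq:split} it satisfies the Mecke identity
\begin{equation}\label{eq:mecke}
\E\sum_{D\subseteq T}g(D)=\int_{D\subseteq R}\lambda^{|D|}g(D)\dd D.
\end{equation}
We reserve $U$ for a Poisson process on $\cX$ with intensity $\mu$. The \emph{inclusion function} of a random set $E$ is $p(T)=\Pr[T\subseteq E]$. If $E'$ is an independent copy of $E$, then \eqref{eq:exp} gives
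\begin{equation}\label{eq:overlap}
\E e^{\lambda\mu(E\cap E')}=\int\lambda^{|T|}p(T)^2\dd T.
\end{equation}

\section{Majority-of-Three has a small exponential moment}\label{sec:explicit}

This section establishes the explicit bound.

\explicitthm*

The class enters the proof only through the following condition on a real number $d\ge1$:
\begin{equation}\label{eq:condition}
\E\,\tau(U\cap R)\le\eta^{-d}e^{\eta\mu(R)}\qquad\text{for all }R\subseteq\cX\text{ and }\eta\in(0,1/2].
\end{equation}
It holds when $\vc(\cF)\le d$, by \eqref{eq:sauer} and $\E(1+\eta)^{|U\cap R|}=e^{\eta\mu(R)}$. Appendix~\ref{app:dimension} shows that it also holds for $d=\max\{1,5v_n\}$. The theorem then follows from the next lemma, whose events $\Omega_i$ will be needed in Section~\ref{sec:sharp}.

\begin{lemma}\label{lem:mgf}
Assume \eqref{eq:condition}. Let $\eta\in(0,1/3)$, and let $\Omega_i$ be an event determined by $S_i$, for $i=1,2,3$. Then
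\[
\E\left[e^{(1-3\eta)\mu(M)}\one_{\Omega_1\cap\Omega_2\cap\Omega_3}\right]\le3\eta^{-9d/2}\prod_{i=1}^3\Pr[\Omega_i]^{1/2}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
Take each $\Omega_i$ to be the certain event and apply Markov's inequality. For $\eta=1/15$ the resulting bound is $\frac54L+\frac54\ln3+\frac{45}8d\ln15\le\frac54L+1.4+15.3d$, and $d\ge1$.
\end{proof}

Lemma~\ref{lem:mgf} rests on two facts about a single voter. For $b\ge0$, call a random set $E$ \emph{$b$-thin} if
\[
\E e^{\mu(E\cap R)}\le e^b\eta^{-d}e^{\eta\mu(R)}\qquad\text{for all }R\subseteq\cX\text{ and }\eta\in(0,1/2].
\]
If the law of $E$ is reweighted by a density bounded by $e^u$, a $b$-thin set becomes $(b+u)$-thin.

\begin{lemma}\label{lem:exchange}
Let $p$ be the inclusion function of $E_i$. For every function $\phi\ge0$ on finite sets,
\[
\int\phi(T)p(T)\dd T\le2\,\E\sum_{T\in\cC|_U}\phi(T).
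\]
In particular, \eqref{eq:condition} implies that $E_i$ is $(\ln2)$-thin.
\end{lemma}

\begin{lemma}\label{lem:generating}
Let $E$ be $b$-thin with inclusion function $p$. For $\eta\in(0,1/2]$, $\beta>0$ and $\gamma\in(0,1)$,
\[
\int\bigl((1-\eta)\beta\gamma\bigr)^{|T|}p(T)^{1+\beta}\dd T\le\bigl(e^b\eta^{-d}\bigr)^\beta(1-\gamma)^{-d}.
\]
\end{lemma}

We first combine these two lemmas and then prove them.

\begin{proof}[Proof of Lemma~\ref{lem:mgf}]
Let $\lambda=1-3\eta$ and $w_i=\Pr[\Omega_i]$, which we may assume positive. Condition each $S_i$ on $\Omega_i$. The sets $E_i$ remain independent, and $E_i$ is $\ln(2/w_i)$-thin. Let $p_i$ be its conditional inclusion function, and put
\[
g_i(V,W)=p_i(V\cup W)\,\one\{V\text{ is a trace on }V\cup W\}.
\]
Finite sets $T_{12}\subseteq M_{12}$, $T_{13}\subseteq M_{13}$ and $T_{23}\subseteq M_{23}$ satisfy
\begin{equation}\label{eq:traces}
T_{12}=(T_{12}\cup T_{13})\cap E_2,\qquad T_{12}=(T_{12}\cup T_{23})\cap E_1,\qquad T_{13}=(T_{13}\cup T_{23})\cap E_1.
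\end{equation}
For three fixed sets, the probability of these three inclusions is therefore at most
\[
g_1(T_{12},T_{13})\,g_2(T_{12},T_{23})\,g_3(T_{13},T_{23}).
\]
Integrate each set against $\lambda^{|T|}\dd T$. Two applications of Cauchy--Schwarz bound the integral of this product by the product of the three $L_2$ norms; this is the Loomis--Whitney inequality \cite{lw}. With \eqref{eq:exp} and \eqref{eq:split} we obtain, under the conditional law,
\begin{equation}\label{eq:lw}
\E e^{\lambda\mu(M)}\le\prod_{i=1}^3\left(\int\lambda^{|T|}p_i(T)^2\,\tau(T)\dd T\right)^{1/2}.
\end{equation}
A Poisson process of intensity $\lambda\mu$ can be realized as a subset of $U$. So \eqref{eq:condition} gives, for every $R$,
\[
\int_{T\subseteq R}\lambda^{|T|}\tau(T)\dd T\le e^{\lambda\mu(R)}\,\E\,\tau(U\cap R)\le\eta^{-d}e^{(\lambda+\eta)\mu(R)}.
\]
Take $R$ to be the intersection of two independent copies of $E_i$, and average. Since $\lambda+\eta\le(1-\eta)^2$, identity \eqref{eq:overlap} and Lemma~\ref{lem:generating} with $\beta=1$ and $\gamma=1-\eta$ give
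\[
\int\lambda^{|T|}p_i(T)^2\tau(T)\dd T\le\eta^{-d}\int(1-\eta)^{2|T|}p_i(T)^2\dd T\le\frac2{w_i}\,\eta^{-3d}.
\]
Substitute this in \eqref{eq:lw}, multiply by $w_1w_2w_3$ to undo the conditioning, and use $2^{3/2}\le3$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exchange}]
Extend $S_i$ to an infinite i.i.d.\ sequence. Let $W$ consist of its first $K$ points, where $K$ is an independent Poisson variable of mean $n$. Then $W$ has the law of $U$. Also $\Pr[K\le n]\ge1/2$, since an integer mean of a Poisson variable is a median. If $T\subseteq E_i$ and $K\le n$, then $E_i\cap(T\cup W)=T$. Hence $p(T)\le2\Pr[T\in\cC|_{T\cup W}]$, and \eqref{eq:split} gives
\[
\int\phi(T)p(T)\dd T\le2e^{-n}\iint\phi(T)\one\{T\in\cC|_{T\cup W}\}\dd T\dd W=2\,\E\sum_{T\in\cC|_U}\phi(T).
\]
For $\phi(T)=\one\{T\subseteq R\}$, the left side equals $\E e^{\mu(E_i\cap R)}$ and the right side is at most $2\E\,\tau(U\cap R)$.
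\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:generating}]
Let $\nu=(1-\eta)\mu$ and $c=b+d\ln(1/\eta)$. We begin with the effect of adding one point. Fix $T$ with $p(T)=e^{-u}$, fix $s\ge u$, and define
\[
R=\{x:p(T\cup\{x\})\ge e^{-s}\},\qquad y=\E[\mu(E\cap R)\mid T\subseteq E]=e^u\int_Rp(T\cup\{x\})\dd\mu(x).
\]
Then $e^{u-s}\mu(R)\le y$. Jensen's inequality gives $e^y\le e^u\,\E e^{\mu(E\cap R)}$. Thinness with parameter $\eta e^{u-s}$ now yields $y\le u+c+d(s-u)+\eta y$, that is,
\begin{equation}\label{eq:onestep}
\int_Rp(T\cup\{x\})\dd\nu(x)\le p(T)\bigl(s+c+(d-1)(s-u)\bigr).
\end{equation}
View $p$ as a function of $q$-tuples, and let $F_q(s)=\int p\,\one\{p\ge e^{-s}\}\dd\nu^q$ for $s\ge0$. Then $F_0=1$, and integrating \eqref{eq:onestep} gives
\[
F_{q+1}(s)\le(s+c)F_q(s)+(d-1)\int_0^sF_q(t)\dd t.
\]
The numbers $a_q=d(d+1)\cdots(d+q-1)/q!$ satisfy $a_0=1$ and $a_{q+1}=a_q\bigl(1+\frac{d-1}{q+1}\bigr)$. By induction, $F_q(s)\le a_q(s+c)^q$. Therefore
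\[
\int p^{1+\beta}\dd\nu^q=\int_0^\infty\beta e^{-\beta s}F_q(s)\dd s\le a_q\,e^{\beta c}\,q!\,\beta^{-q}.
\]
Multiply by $(\beta\gamma)^q/q!$ and sum over $q$, using $\sum_qa_q\gamma^q=(1-\gamma)^{-d}$.
\end{proof}

\section{A lower bound for Majority-of-Three}

The known hard instances for ERMs and their votes \cite{ao,ahlz} use an ERM that errs on cells missed by its sample. We make two changes. The ERM may use a cell that contains a few sample points, by deleting those points. It also extracts a random role from its sample, so that each pair of voters can meet in a separate part of the domain.

\lowerthm*

\begin{proof}
Let $r=\lfloor d/2\rfloor-1$ and $a=L+3r\ln(1+L/(2d))$. Let $\pi$ be the probability that a Poisson variable of mean $a/3$ is at most $r$. Since $\binom rt\le r^t/t!$ and $rL/(2d)\le a/3$,
\[
\pi=e^{-a/3}\sum_{t=0}^r\frac{(a/3)^t}{t!}\ge e^{-a/3}\left(1+\frac L{2d}\right)^r=\delta^{1/3}.
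\]
The series $\sum_{t\ge0}\pi^2(1-\pi)^{2t}$ has sum $\pi/(2-\pi)>\pi/2$. Fix $K$ so that the sum $\pi_K$ of its first $K$ terms exceeds $\pi/2$.

Let $n>Ka$, let $P$ be uniform on $[0,1]$, and let $f^\star=0$. For each of the three pairs $\{i,j\}\subseteq\{1,2,3\}$, reserve a list of $K$ intervals of length $a/(3n)$. We take all $3K$ intervals disjoint and call them \emph{cells}. Divide the rest of $[0,1]$ into sets $A_1,A_2,A_3$ of equal measure.

The class $\cF$ consists of the indicators of unions of at most two cells, with at most $r$ points deleted from each. A shattered set lies in two cells. It has at most $r+1$ points in either cell, because selecting just one of its points there requires deleting all the others. So $\vc(\cF)\le2r+2\le d$.

On a sample with all labels zero, the ERM acts as follows. If the first point lies in $A_i$, it takes \emph{role} $i$. From each of the two lists whose pair contains $i$, it selects the first cell with at most $r$ sample points, if there is one. It returns the indicator of the selected cells with the sample points deleted. In all other cases it returns any consistent function.

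As $n\to\infty$, the role and the $3K$ cell counts of one sample converge jointly to independent variables, the role being uniform and the counts Poisson with mean $a/3$. In this limit the three roles are distinct with probability $2/9$. Given distinct roles, the two voters that use a list select the same cell with probability $\pi_K$, independently for the three lists. When this happens for every list, the vote errs on three cells apart from finitely many points, so its error is at least $a/n$. The probability of this event tends to
\[
\frac29\,\pi_K^3>\frac{\pi^3}{36}\ge\frac\delta{36}.\qedhere
\]
\end{proof}

\section{Sharp high probability upper bound}\label{sec:sharp}

We turn to the main theorem. In this section $d$ is an integer bound on the VC dimension.

\mainthm*

It suffices to lower the exponent $9d/2$ of Lemma~\ref{lem:mgf} to essentially $3d/2$.

\begin{lemma}\label{lem:sharp}
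Let $\ell\ge4$, $\eta=e^{-\ell}$ and $\lambda=1-\eta$. Then
\[
\ln\E e^{\lambda\mu(M)}\le\tfrac32\,d\ell+O(d\ln\ell).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\ell=4+\ln(1+L/d)$. By Markov's inequality and $1/\lambda\le1+2\eta$, with probability at least $1-\delta$,
\[
\mu(M)\le(1+2\eta)\left(L+\tfrac32d\ell+O(d\ln\ell)\right).
\]
The theorem follows because $\eta L\le d$, $\eta\ell\le1$ and $1\le\ln\ell=O(\ln\ln(16+L/d))$.
\end{proof}

Here is the plan for Lemma~\ref{lem:sharp}. Section~\ref{sec:explicit} loses in two places. First, it bounds the overlap of two voters with exponent $2d$. The next lemma, proved in Appendix~\ref{app:pair}, achieves exponent $d$.

\begin{restatable}{lemma}{pairlem}\label{lem:pair}
Let $p$ be the inclusion function of $E_i$. For every $\eta\in(0,1)$,
\[
\int(1-\eta)^{|T|}p(T)^2\dd T\le(320/\eta)^d.
\]
\end{restatable}

The second loss is the factor $\tau(T)$ in \eqref{eq:lw}. It counts the ways to split the mistakes of one voter between the other two. We will show that few splits matter. To do so, we rewrite \eqref{eq:lw} as an entropy inequality under the law that dominates the exponential moment. The inequality cannot have much slack, which forces the two sides of a split to be nearly independent. From this we deduce that the places where two plausible splits differ can be located with very little information. A split is then nearly determined by its restriction to $d\ell^{O(1)}$ points, and such a restriction has entropy $O(d\ln\ell)$.

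For the rest of the section, fix $\ell,\eta,\lambda$ as in Lemma~\ref{lem:sharp} and put
\[
k=d\ell.
\]

\subsection{The tilted law}

Let $\Phi=\E e^{\lambda\mu(M)}\ge1$, and let $\Omega_i$ be the event that $\E[e^{\lambda\mu(M)}\mid S_i]\le e^{14k}\Phi$. Markov's inequality gives $\Pr[\Omega_i^c]\le e^{-14k}$. By Lemma~\ref{lem:mgf} with parameter $\eta/3$, and since $\ell\ge4$,
\[
\E\bigl[e^{\lambda\mu(M)}\one_{\Omega_i^c}\bigr]\le3(3/\eta)^{9d/2}e^{-7k}\le3e^{-k}\le1/6.
\]
Hence $\Phi_0=\E[e^{\lambda\mu(M)}\one_{\Omega_1\cap\Omega_2\cap\Omega_3}]$ satisfies $\Phi_0\ge\Phi/2\ge1/2$.

We use $P^n$ as the reference measure for a sample, and $\lambda^{|T|}\dd T$ for a finite set. Let $Q$ be the law of $(S_1,S_2,S_3,T_{12},T_{13},T_{23})$ with density
\[
\Phi_0^{-1}\,\one_{\Omega_1\cap\Omega_2\cap\Omega_3}\prod_{i<j}\one\{T_{ij}\subseteq M_{ij}\}.
\]
This integrates to one by \eqref{eq:exp}. Given the samples, the $T_{ij}$ are independent Poisson processes on the $M_{ij}$ with intensity $\lambda\mu$. Write $T_0$ for their union, and set
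\[
T_1=T_{12}\cup T_{13},\qquad T_2=T_{12}\cup T_{23},\qquad T_3=T_{13}\cup T_{23},
\]
so that $T_i\subseteq E_i$. \emph{From here to the end of the section, expectations and entropies refer to $Q$}, extended by auxiliary randomness when needed.

Two estimates follow at once. The density of $S_i$ is at most $2e^{14k}$, so by Lemma~\ref{lem:exchange},
\begin{equation}\label{eq:qthin}
E_i\text{ is }O(k)\text{-thin under }Q.
\end{equation}
Lemma~\ref{lem:mgf} with parameter $\eta/6$ gives $\E e^{\eta\mu(M)/2}\le6(6/\eta)^{9d/2}$. By Jensen's inequality and \eqref{eq:sauer},
\begin{equation}\label{eq:size}
\E|T_0|=O(k/\eta),\qquad\E\ln\tau(T_0)\le k+\eta\,\E|T_0|=O(k).
\end{equation}

Let $\xi$ be a tuple made of some of the samples and some pairwise disjoint random subsets of $T_0$. Its \emph{entropy} is $h(\xi)=-\E\ln\pi(\xi)$, where $\pi$ is its density with respect to the product of the reference measures. This is well defined and finite. Indeed, $(S_1,S_2,S_3,T_0)$ has density at most $2$. By \eqref{eq:split}, splitting a set in two multiplies the density by a conditional probability. Dropping a coordinate integrates the density against a finite measure. So $\pi$ is a bounded density on a finite measure space.

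Put $h(\xi\mid\zeta)=h(\xi,\zeta)-h(\zeta)$. We write $I$ for mutual information and $H$ for the conditional Shannon entropy of a variable with finitely many possible values, both in nats. As usual $h(\xi\mid\zeta)=h(\xi)-I(\xi;\zeta)$, so conditioning reduces $h$. The description of splitting just given shows that, for disjoint $V$ and $W$,
\begin{equation}\label{eq:hsplit}
h(\xi,V,W)=h(\xi,V\cup W)+H(V\mid\xi,V\cup W).
\end{equation}
We also use Gibbs' inequality $h(\xi)+\E\ln g(\xi)\le\ln\int g$, where $g\ge0$ and the integral is against the reference measure, together with its conditional and discrete versions.

For a random set $D\subseteq T_i$, define
\[
J_i(D)=h(D)+2h(S_i\mid D)=2h(S_i,D)-h(D).
\]
Let $p_i$ be the inclusion function of $E_i$ under the original law $P^n$. Given $D$, the sample $S_i$ lies in a set of $P^n$-measure $p_i(D)$, so $h(S_i\mid D)\le\E\ln p_i(D)$. Gibbs' inequality and Lemma~\ref{lem:pair} give
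\begin{equation}\label{eq:J}
J_i(D)\le\ln\int\lambda^{|T|}p_i(T)^2\dd T\le k+6d.
\end{equation}
Finally, the entropies of the three splits are
\[
\sigma_1=H(T_{12}\mid T_1),\qquad\sigma_2=H(T_{12}\mid T_2),\qquad\sigma_3=H(T_{13}\mid T_3).
\]
Each is $O(k)$ by \eqref{eq:traces} and \eqref{eq:size}. The central claim is that they are much smaller.

\begin{lemma}\label{lem:split}
For each $i$, $\sigma_i=O(d\ln\ell)$.
\end{lemma}

To relate these quantities to $\Phi_0$, let $\Lambda$ be the slack in Han's inequality \cite{han}:
\begin{align*}
\Lambda&=h(T_{12},T_{13})+h(T_{12},T_{23})+h(T_{13},T_{23})-2h(T_{12},T_{13},T_{23})\\
&=I(T_{12};T_{13})+I(T_{12};T_{23}\mid T_{13})+I(T_{13};T_{23}\mid T_{12}).
\end{align*}
By symmetry, $\Lambda$ is at least the mutual information between any two of the $T_{ij}$. The density of $Q$ equals $1/\Phi_0$ on its support, so
\[
\ln\Phi_0=h(S_1,S_2,S_3,T_{12},T_{13},T_{23})\le h(T_{12},T_{13},T_{23})+\sum_{i=1}^3h(S_i\mid T_i).
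\]
Doubling this and applying \eqref{eq:hsplit} to the three pairs yields
\begin{equation}\label{eq:master}
2\ln\Phi_0\le\sum_{i=1}^3\bigl(J_i(T_i)+\sigma_i\bigr)-\Lambda.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:sharp}]
Insert \eqref{eq:J}, Lemma~\ref{lem:split} and $\Lambda\ge0$ into \eqref{eq:master}. This gives $2\ln\Phi_0\le3k+O(d\ln\ell)$, and $\Phi\le2\Phi_0$.
\end{proof}

\subsection{The entropy of a split}

It remains to prove Lemma~\ref{lem:split}. Fix $i$, and write $S,E,T,J$ for $S_i,E_i,T_i,J_i$. Let $V$ be the part of $T$ that appears in $\sigma_i=H(V\mid T)$, and let $W=T\setminus V$. By \eqref{eq:traces}, $V$ is a trace on $T$.

We first read \eqref{eq:master} in the other direction. Its left side is at least $-2\ln2$. Each of the six terms in the sum is already known to be at most $O(k)$, and $\Lambda\ge0$. Consequently
\begin{equation}\label{eq:tight}
I(V;W)\le\Lambda=O(k),\qquad J(T)\ge-O(k).
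\end{equation}

For a fixed finite set $D$, let $r(D)=Q[D\subseteq E]$, and call $s(D)=\ln(1/r(D))$ its \emph{rarity}. Rarity is nonnegative and nondecreasing in $D$. We need three lemmas. The first says that a set of low rarity has a short description.

\begin{lemma}\label{lem:rarity}
Every random set $D\subseteq T$ satisfies $\E s(D)\le h(D)$. Moreover, if $0<\theta\le\beta/4$, then both $H(D\mid T)$ and $h(D\mid S)$ are at most
\[
\ln(1/\theta)\,\E|D|+\beta\,\E s(D)+O(\beta k)+4d\theta/\beta.
\]
\end{lemma}

Call a random set $V'$ a \emph{replica} if $(T,V')$ has the same law as $(T,V)$. Its dependence on the other variables is arbitrary. The second lemma says that a replica differs from $V$ on a set of low rarity.

\begin{lemma}\label{lem:replica}
If $V'$ is a replica and $\Delta=V\triangle V'$, then $\E s(\Delta)=O(\E|\Delta|+k)$.
\end{lemma}

The third lemma locates this difference cheaply. A \emph{$\rho$-thinning} of a set keeps each of its points with probability $\rho$, using fresh independent coins.

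\begin{lemma}\label{lem:locate}
Let $V'$ be a replica and $\Delta=V\triangle V'$, and suppose that $m=\E|\Delta|>d$. Let $D$ be a $\rho$-thinning of $\Delta$ with $\rho=d/(\ell m)$. Then $I(D;\Delta\mid T)=O((d/\ell)\ln\ell)$. Furthermore, there is a set $G\subseteq T$, determined by $(T,D)$, such that
\[
\E|G|\le\ell^{O(1)}m\qquad\text{and}\qquad\E|\Delta\setminus G|\le m/8.
\]
\end{lemma}

We now derive Lemma~\ref{lem:split} from these three statements. Comparing two draws from a posterior is an idea from Haussler's packing argument \cite{haussler}. Revealing a few random points to pin down a random set is in the spirit of correlation rounding \cite{montanari,rt}.

\begin{proof}[Proof of Lemma~\ref{lem:split}]
By \eqref{eq:size}, we can fix a positive $\kappa=O(k)$ with $\E\ln\tau(T)\le\kappa$. We reveal information about $V$ in rounds, starting from the transcript $\Gamma_0=T$. Round $j\ge0$ is as follows.
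\begin{enumerate}
\item Using fresh randomness, draw $V_j$ from the conditional law of $V$ given $\Gamma_j$. This is a replica. Let $\Delta_j=V\triangle V_j$ and $m_j=\E|\Delta_j|$. If the number $m_j$ is at most $d$, stop.
\item Obtain $D_j$ and $G_j$ by applying Lemma~\ref{lem:locate} to $V_j$.
\item Let $N_j$ be a $(1-e^{-t_j})$-thinning of $G_j$, where $t_j=8\kappa/m_j$.
\item Set $\Gamma_{j+1}=(\Gamma_j,V_j,D_j,N_j,V\cap N_j)$.
\end{enumerate}

\emph{The number of rounds.} We claim that $m_{j+1}\le m_j/2$. Both $V_j$ and $G_j$ are determined by $\Gamma_{j+1}$, so $(V_{j+1},V_j,G_j)$ has the law of $(V,V_j,G_j)$. The triangle inequality gives
\[
\E|\Delta_{j+1}\setminus G_j|\le2\,\E|\Delta_j\setminus G_j|\le m_j/4.
\]
Next, $V_{j+1}$ agrees with $V$ on $N_j$, so $\Delta_{j+1}$ misses $N_j$. Given $(T,G_j)$, there are at most $\tau(T)^2$ symmetric differences $A$ of two traces, and each misses $N_j$ with probability $e^{-t_j|A\cap G_j|}$. Thus
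\[
\E\left[e^{t_j|\Delta_{j+1}\cap G_j|}\,\middle|\,T,G_j\right]\le\sum_Ae^{t_j|A\cap G_j|}\,Q[A\cap N_j=\emptyset\mid T,G_j]\le\tau(T)^2.
\]
By Jensen's inequality, $\E|\Delta_{j+1}\cap G_j|\le2\kappa/t_j=m_j/4$, which proves the claim. Since $m_0\le\E|T|=O(d\ell e^\ell)$, the procedure stops in a deterministic round $z=O(\ell)$. We bound the two terms of
\[
H(V\mid T)=I(V;\Gamma_z\mid T)+H(V\mid\Gamma_z).
\]

\emph{The information revealed.} Let $N=\bigcup_{j<z}N_j$. Then $\E|N|\le\sum_{j<z}t_j\E|G_j|\le d\ell^c$ for a universal $c>0$. So \eqref{eq:sauer} with parameter $\ell^{-c}$ gives $\E\ln\tau(N)=O(d\ln\ell)$.

Given $T$, there are finitely many transcripts. For any law $Q_0(\cdot\mid T)$ on them, nonnegativity of relative entropy gives
\[
I(V;\Gamma_z\mid T)\le\E\ln\frac{Q(\Gamma_z\mid T,V)}{Q_0(\Gamma_z\mid T)}.
\]
We define $Q_0$ by generating a transcript in a different order. First draw the $D_j$ independently, each from its law under $Q$ given $T$. They determine the $G_j$. Draw the $N_j$ as in step 3. Then draw a uniform trace on $N$, and use its restrictions in place of the sets $V\cap N_j$. Last, draw $V_0,\dots,V_{z-1}$ in order by the kernels of step 1, extended arbitrarily to histories of probability zero.

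The factors for the $V_j$ and the $N_j$ are the same under both laws, and they cancel. What remains is
\[
\frac{Q(\Gamma_z\mid T,V)}{Q_0(\Gamma_z\mid T)}=\tau(N)\prod_{j<z}\frac{Q(D_j\mid T,\Delta_j)}{Q(D_j\mid T)}.
\]
By Lemma~\ref{lem:locate} and $z=O(\ell)$,
\[
I(V;\Gamma_z\mid T)\le\E\ln\tau(N)+\sum_{j<z}I(D_j;\Delta_j\mid T)=O(d\ln\ell).
\]

\emph{The remaining entropy.} Given $\Gamma_z$, the sets $V$ and $V_z$ are independent. Hence
\[
H(V\mid\Gamma_z)=H(V\mid\Gamma_z,V_z)\le H(\Delta_z\mid T).
\]
We have $\E|\Delta_z|\le d$, so $\E s(\Delta_z)=O(k)$ by Lemma~\ref{lem:replica}. Lemma~\ref{lem:rarity} with $\beta=1/\ell$ and $\theta=1/(4\ell)$ gives $H(\Delta_z\mid T)\le d\ln(4\ell)+O(d)$.
\end{proof}

We finish with the three supporting lemmas.

\begin{proof}[Proof of Lemma~\ref{lem:rarity}]
Given the samples, $T$ is a Poisson process on a subset of $E$. So \eqref{eq:mecke} implies, for every $g\ge0$,
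\begin{equation}\label{eq:domination}
\E g(D)\le\E\sum_{A\subseteq T}g(A)\le\E\int_{A\subseteq E}\lambda^{|A|}g(A)\dd A=\int\lambda^{|A|}g(A)r(A)\dd A.
\end{equation}
Thus the density of $D$ is at most $r$, which gives $h(D)\ge\E s(D)$.

Now take $g(A)=\theta^{|A|}r(A)^\beta$. The conditional forms of Gibbs' inequality read
\[
H(D\mid T)+\E\ln g(D)\le\E\ln\sum_{A\subseteq T}g(A),\qquad
h(D\mid S)+\E\ln g(D)\le\E\ln\int_{A\subseteq E}\lambda^{|A|}g(A)\dd A.
\]
By Jensen's inequality and \eqref{eq:domination}, both right sides are at most $\ln\int\theta^{|A|}r(A)^{1+\beta}\dd A$. In view of \eqref{eq:qthin}, we may apply Lemma~\ref{lem:generating} with $1/2$ in place of $\eta$ and with $\gamma=2\theta/\beta\le1/2$. It bounds this logarithm by $O(\beta k)-d\ln(1-\gamma)\le O(\beta k)+4d\theta/\beta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:replica}]
Let $T^-=T\setminus\Delta$. We bound both terms of $h(\Delta)=I(\Delta;T^-)+h(\Delta\mid T^-)$.

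For the first term, put $W'=T\setminus V'$ and divide $T$ into
\[
A_1=V\cap V',\qquad A_2=V\cap W',\qquad A_3=W\cap V',\qquad A_4=W\cap W'.
\]
The set $A_1$ is a trace on $V$, and $A_3$ is a trace on $W$. By \eqref{eq:size} and \eqref{eq:tight},
\[
I_1:=I(A_1,A_2;A_3,A_4)\le I(V;W)+H(A_1\mid V)+H(A_3\mid W)=O(k).
\]
Since $(V',W')$ has the law of $(V,W)$, the same argument gives $I_2:=I(A_1,A_3;A_2,A_4)=O(k)$. The chain rule yields
\begin{align*}
I(A_2;A_1,A_3,A_4)&=I(A_2;A_3,A_4)+I(A_2;A_1\mid A_3,A_4)\le I_1+I_2,\\
I(A_3;A_1,A_2,A_4)&=I(A_3;A_1,A_2)+I(A_3;A_4\mid A_1,A_2)\le I_1+I_2.
\end{align*}
As $\Delta=A_2\cup A_3$ and $T^-=A_1\cup A_4$, we get
\[
I(\Delta;T^-)\le I(A_2;A_1,A_4)+I(A_3;A_1,A_4\mid A_2)\le2(I_1+I_2)=O(k).
\]

For the second term, note that $H(\Delta\mid T)\le2\E\ln\tau(T)=O(k)$. So \eqref{eq:hsplit} gives
\[
h(S,T)\le h(S,T^-)+h(\Delta\mid S),\qquad h(T)\ge h(T^-)+h(\Delta\mid T^-)-O(k).
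\]
It follows that
\[
J(T)\le J(T^-)+2h(\Delta\mid S)-h(\Delta\mid T^-)+O(k).
\]
Here $J(T)\ge-O(k)$ by \eqref{eq:tight}, and $J(T^-)\le O(k)$ by \eqref{eq:J}. Hence $h(\Delta\mid T^-)\le2h(\Delta\mid S)+O(k)$.

We combine the two bounds with Lemma~\ref{lem:rarity}, taking $\beta=1/4$ and $\theta=1/16$:
\[
\E s(\Delta)\le h(\Delta)\le2h(\Delta\mid S)+O(k)\le2\ln(16)\,\E|\Delta|+\tfrac12\E s(\Delta)+O(k).
\]
Since $\E s(\Delta)\le h(\Delta)$ is finite, we can rearrange to obtain the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:locate}]
Because $m>d$, we have $k\le\ell m$, and Lemma~\ref{lem:replica} gives $\E s(D)\le\E s(\Delta)=O(\ell m)$. Also $\E|D|=\rho m=d/\ell$. Apply Lemma~\ref{lem:rarity} with $\beta=\rho/\ell$ and $\theta=\rho/\ell^2$, which is allowed since $\ell\ge4$. It gives
\[
H(D\mid T)\le\rho m\ln(\ell^2/\rho)+O(\rho m).
\]
With $H_2$ the binary entropy function, $H(D\mid T,\Delta)=mH_2(\rho)\ge\rho m\ln(1/\rho)$. Subtracting, we find a universal $c>0$ with
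\begin{equation}\label{eq:info}
I(D;\Delta\mid T)\le c\,\rho m\ln\ell.
\end{equation}
This is the first assertion.

For $x\in T$, let $g(x)$ be the conditional probability that $x\in\Delta$, given $T$ and the points of $D$ that precede $x$ in the order on $T$. Under the same conditioning, $x\in D$ with probability $\rho g(x)$. Moreover $\E\sum_{x\in T}g(x)=m$. By the chain rule,
\[
I(D;\Delta\mid T)=\E\sum_{x\in T}\bigl(H_2(\rho g(x))-g(x)H_2(\rho)\bigr)\ge\rho\,\E\sum_{x\in T}g(x)\ln\frac1{g(x)}.
\]
The inequality holds because $\psi(u)=-(1-u)\ln(1-u)$ is concave with $\psi(0)=0$, so that $\psi(\rho g)\ge g\psi(\rho)$.

Let $G=\{x\in T:g(x)\ge\ell^{-8c}\}$, which is determined by $(T,D)$. Then $\E|G|\le\ell^{8c}m$. By \eqref{eq:info},
\[
\E|\Delta\setminus G|=\E\sum_{x\in T}g(x)\one\{g(x)<\ell^{-8c}\}\le\frac{cm\ln\ell}{8c\ln\ell}=\frac m8.\qedhere
\]
\end{proof}

\appendix

\section{Omitted proof from Section~\ref{sec:explicit}}\label{app:dimension}

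We verify \eqref{eq:condition} for $d=\max\{1,5v_n\}$. We use the following theorem of Boucheron, Lugosi and Massart \cite{blm}: if $\tau$ is the number of traces of a fixed family on finitely many independent random points, then $\ln\E\tau\le\E\log_2\tau$.

Fix $m\ge n$. Draw $m$ independent points from $P$, and let $U_m$ retain each of them independently with probability $n/m$. Put $K=|U_m|$. The sequence $v_j$ is nondecreasing. For $j\ge n$ we also have $v_n\ge(n/j)v_j$, because a random $n$-subset of $j$ points keeps on average an $n/j$ fraction of a largest shattered subset. Since $K$ has mean $n$ and variance at most $n$,
\[
\E\vc(\cC|_{U_m})\le v_n\,\E\max\{1,K/n\}=v_n\left(1+\frac{\E|K-n|}{2n}\right)\le\frac32v_n.
\]
Replace every point that is discarded or lies outside $R$ by a dummy point that belongs to no member of $\cC$. The $m$ resulting points are independent and have $\tau(U_m\cap R)$ traces. Apply the cited theorem, and then \eqref{eq:sauer} with parameter $\eta/2$ and the VC dimension of $\cC|_{U_m}$. For $\eta\le1/2$ this gives
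\[
\ln\E\,\tau(U_m\cap R)\le\frac1{\ln2}\left(\frac32v_n\ln\frac2\eta+\frac\eta2\mu(R)\right)\le5v_n\ln\frac1\eta+\eta\mu(R).
\]
As $m\to\infty$, the probabilities $\Pr[K=j]$ converge to those of a Poisson variable of mean $n$. Fatou's lemma, applied to the sum over $j$, transfers the bound to $U$. \qed

\section{Omitted proof from Section~\ref{sec:sharp}}\label{app:pair}

\pairlem*

\begin{proof}
We use the down-shifting proof of the Sauer--Shelah lemma, due to Alon \cite{alon} and Frankl \cite{frankl}. A shift at $x$ replaces each member $T$ of a finite family by $T\setminus\{x\}$, unless that set is already a member. Shifts are injective and do not increase the VC dimension. Repeated shifts end in a downward closed family, all of whose members are shattered. So there is an injection that maps each trace on $U$ to one of its own subsets of size at most $d$. If $\phi\ge0$ is nonincreasing under inclusion, Lemma~\ref{lem:exchange} and \eqref{eq:mecke} therefore give
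\begin{equation}\label{eq:shift}
\int\phi(T)p(T)\dd T\le2\,\E\sum_{T\subseteq U,\ |T|\le d}\phi(T)=2\int_{|T|\le d}\phi(T)\dd T.
\end{equation}

The set $E_i$ is $(\ln2)$-thin. Lemma~\ref{lem:generating}, with its parameters $\eta$ and $\gamma$ both equal to $1/2$, shows that for $0<\beta\le1$,
\begin{equation}\label{eq:crude}
\int(\beta/4)^{|T|}p(T)^{1+\beta}\dd T\le2^{2d+1}\le8^d.
\end{equation}
The function $\phi=p^{1+\beta}$ is nonincreasing, so \eqref{eq:shift} and \eqref{eq:crude} yield
\[
\int p(T)^{2+\beta}\dd T\le2(4/\beta)^d\,8^d\le(64/\beta)^d.
\]
The case $\beta=1/2$ of \eqref{eq:crude} is $\int8^{-|T|}p(T)^{3/2}\dd T\le8^d$. We interpolate between these two bounds. Let $w=2\beta/(1+2\beta)$, so that $(1-w)(2+\beta)+\frac32w=2$. By H\"older's inequality,
\[
\int8^{-w|T|}p(T)^2\dd T\le(64/\beta)^{(1-w)d}\,8^{wd}\le(64/\beta)^d.
\]
Finally $8^{-w}\ge1-2\beta\ln8\ge1-5\beta$, and we take $\beta=\eta/5$.
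\end{proof}

\end{document}
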